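# Higher-Order Single Index Models with Convex Cone Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to learn a Gaussian single index model $y=f(a^Tx)$ when the unit vector $x\in\mathbb R^n$ lies in a convex cone that is accessed through Euclidean projections. Let $\delta$ bound the statistical dimension of the cone, and let $k\ge3$ be the generative exponent of the link $f$. If the cone is a subspace, about $\delta^{k/2}$ samples suffice in polynomial time. We show that this fails for general cones. With a budget of $Q$ projections, where $\delta\le Q\le e^{\delta}$, the worst-case sample complexity is $\min\{n,\ \delta(\delta/\log Q)^{k-2}\}$ up to a factor polylogarithmic in $\delta$. The lower bound uses no hardness conjecture, allows unlimited computation, and holds for every link of exponent $k$, including noiseless ones. We also give a polynomial-time algorithm that needs no warm start and uses $\tilde O(\delta\min\{\delta,\sqrt n\}^{k-2})$ samples on every cone. When $n\ge\delta^{k-1}$, its exponent $k-1$ is optimal among algorithms that make $\exp(\delta^{o(1)})$ projections.

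## 1 Introduction

A basic principle of high-dimensional estimation is that a convex constraint acts like a reduction of dimension. Consider the linear model

$$y=a^Tx+\text{noise},\tag{1}$$

where $a\sim\mathcal N(0,I_n)$ and $x$ belongs to a closed convex cone $\mathcal K$. The number of samples needed is then controlled by the *statistical dimension*

$$\delta(\mathcal K)=\mathbb E\|\mathcal P_{\mathcal K}(g)\|^2,\qquad g\sim\mathcal N(0,I_n),\tag{2}$$

where $\mathcal P_{\mathcal K}$ is the Euclidean projection [1]. For a subspace this is the usual dimension. For the cone of monotone sequences it is about $\log n$.

The principle extends to the *single index model (SIM)*

$$y=f(a^Tx),\qquad\|x\|=1,\tag{3}$$

with a nonlinear and possibly random link $f$, provided that

$$\mathrm{Cov}[y,a^Tx]\ne0.\tag{4}$$

In that case, projecting $\frac1m\sum_iy_ia_i$ (or its negative) onto $\mathcal K$ gives constant accuracy from $m=O(\delta(\mathcal K))$ samples [2, 3]. This method uses nothing about the cone except its projection map.

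Links that violate (4) are classified by their *generative exponent* [4]. Writing $h_j$ for the orthonormal Hermite polynomials, it is

$$k=\min\{j\ge1:\ \mathbb E[h_j(a^Tx)\mid y]\text{ is not almost surely zero}\}.\tag{5}$$

Condition (4) implies $k=1$, phase retrieval has $k=2$, and all larger values occur. Without a prior, online stochastic gradient descent on suitably transformed labels uses about $n^{k-1}$ samples [5]. Better algorithms use about $n^{k/2}$, which is believed to be optimal in polynomial time for noisy links [4, 6].

It is natural to ask whether $\delta(\mathcal K)$ can replace $n$ in the rate $n^{k/2}$, as it does for subspaces. For $k\ge3$, we are not aware of any earlier efficient guarantee for general cones that is even independent of $n$.

In this paper, we answer the question for algorithms that access the cone by projections. A dimension-free guarantee exists, but its optimal exponent is $k-1$.

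### 1.1 Related Work

**SIMs without priors**: The exponent $k-1$ for online stochastic gradient descent was obtained in [5], where $k$ refers to the first nonzero Hermite coefficient of the link. Smoothing the loss improves it to $k/2$ [6]. The work [4] introduces (5), attains the exponent $k/2$ with the partial trace technique from tensor PCA [7], and proves matching lower bounds for statistical queries and low-degree polynomials. Such bounds apply to restricted classes of algorithms, and lattice methods can bypass them for some nearly noiseless links [8].

**SIMs with structural priors**: The case (4) is treated for general sets in [2, 3]. For $k=2$, sparse signals are studied in [9, 10], general regularizers in [11], and generative priors in [12]. The last two works assume a starting point correlated with the signal. The same assumption appears in the analyses of projected power iteration over convex cones in [13, 14]. For general $k$, the closest work is [15]. It shows that about $r^k$ samples suffice for $r$-sparse signals with $r=o(\sqrt n)$, and gives a matching statistical query bound. That analysis is specific to sparsity.

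**Oracle lower bounds**: Hiding a thin spike on a round convex body is a classical way to prove query lower bounds [16]. A hidden codebook plays a similar role for score oracles in [17]. In those problems the algorithm learns only through its queries. In ours, it also holds samples that depend on the hidden direction, and it may process them arbitrarily before it chooses a query.

### 1.2 Contributions

Fix a link with generative exponent $k\ge3$, and suppose that $\delta(\mathcal K)\le\delta$.

- We give an algorithm that starts at random and reaches constant accuracy on every closed convex cone with $O(\delta^{k-1})$ samples and $O(\log\delta)$ projections. A variant uses $O(\delta n^{k/2-1}\log^2\delta)$ samples. Up to logarithms, every cone therefore improves the unstructured rate $n^{k/2}$ by a factor of at least $n/\delta$.
- We prove that any algorithm with $Q$ projections needs $\tilde\Omega(\min\{n,\delta(\delta/\log Q)^{k-2}\})$ samples on some cone. The main ingredient bounds how well *any* short list of vectors computed from SIM data can correlate with the signal.
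- We show that random restarts match this bound for every budget $\delta\le Q\le e^\delta$. This gives the tradeoff between samples and projections up to logarithmic factors.

## 2 Problem Formulation

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\mathcal S^{n-1}$ for the unit sphere, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. The normalized projection is $\bar{\mathcal P}_{\mathcal K}(z)=\mathcal P_{\mathcal K}(z)/\|\mathcal P_{\mathcal K}(z)\|$, which we set to an arbitrary unit vector when the projection vanishes.

The positive constants $c$ and $C$ may change between occurrences. In upper bounds, they and the constants in $O(\cdot)$ depend only on $k$ and on the number $\nu$ defined below. In lower bounds, they depend only on $k$. A tilde hides powers of $\log\delta$.

### 2.2 Setup

We work under the following assumptions.

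- The samples $(a_i,y_i)$, $1\le i\le m$, are independent draws from (3), with $a_i\sim\mathcal N(0,I_n)$ and real labels.
- The signal satisfies $x\in\mathcal K\cap\mathcal S^{n-1}$. Here $\mathcal K$ is a closed convex cone with $\delta(\mathcal K)\le\delta$, for a known $\delta\in[4,n]$.
- For the upper bounds, we are given $k$, a function $\psi$ with $\mathbb E[\psi(y)^4]\le1$, and a positive lower bound on

$$\nu:=\mathbb E[\psi(y)h_k(a^Tx)]>0.\tag{6}$$

**Remark 1.** Every link of generative exponent $k$ admits such a function, namely $\psi(y)=\mathrm{sign}\,\mathbb E[h_k(a^Tx)\mid y]$. If $y$ has a finite fourth moment and $\mathrm{Cov}[y,h_k(a^Tx)]\ne0$, a multiple of $y$ also works. Our algorithm needs no other knowledge of $f$. The lower bound holds even when $f$ is known.

**Definition 1.** An *algorithm with $Q$ projections* is a measurable, possibly randomized procedure that reads the samples, evaluates $\mathcal P_{\mathcal K}$ at no more than $Q$ adaptively chosen points, and returns $\hat x\in\mathcal S^{n-1}$. It has no other access to $\mathcal K$, and its running time is unrestricted. Let $m^*(n,\delta,Q)$ be the least $m$ for which some such algorithm achieves $|x^T\hat x|\ge0.9$ with probability at least $2/3$, for all $\mathcal K$ and $x$ as above.

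One projection answers a membership query, a separation query, or a linear optimization query over $\{v\in\mathcal K:\|v\|\le1\}$. Our lower bound therefore covers these oracles as well.

## 3 Algorithm

We first split each sensing vector into $k$ independent ones, a device known as Gaussian cloning [18]. Draw fresh standard Gaussian vectors $\xi^{(1)},\dots,\xi^{(k)}$ with average $\bar\xi$, and set

$$a^{(l)}=a/\sqrt k+\xi^{(l)}-\bar\xi,\qquad 1\le l\le k.\tag{7}$$

Let $j\in\{0,\dots,k-1\}$ have the same parity as $k-1$. Given a unit vector $v$ and a fresh batch of $\ell$ samples, define

$$\tilde y_i=\psi(y_i)\prod_{l=2}^{j+1}\langle a_i^{(l)},v\rangle\prod_{l=1}^{(k-1-j)/2}\frac{\langle a_i^{(j+2l)},a_i^{(j+2l+1)}\rangle}{\sqrt n},\qquad U_j(v)=\bar{\mathcal P}_{\mathcal K}\Big(\sum_{i=1}^{\ell}\tilde y_i\,a_i^{(1)}\Big).\tag{8}$$

The modified response $\tilde y$ is correlated with $x^Ta^{(1)}$ whenever $x^Tv\neq0$, so the projection estimator of [3] applies to it. For $k=2$, responses are modified in a similar way in [9, 12]. The second product in (8) is a partial trace, as in [4, 7].

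**Algorithm 1.** The inputs are an accuracy $\epsilon\in(0,1)$, a parameter $s\in[1,\delta/4]$, and a constant $A\ge1$. The algorithm keeps $R=\lceil5e^{11s}\rceil$ candidates. Each update uses one fresh batch, shared by all candidates.

*First step.* Set the candidates to $\bar{\mathcal P}_{\mathcal K}(g_1),\dots,\bar{\mathcal P}_{\mathcal K}(g_R)$, for independent $g_r\sim\mathcal N(0,I_n)$. Then follow one of two options.

- **Option (a).** Set $\rho_0=\sqrt{s/\delta}$.
- **Option (b)**, for $s=1$, $n\ge16$ and $\delta\ge\sqrt n$. Set $\rho_0=n^{-1/4}$. If $k$ is odd, apply $U_0$ once, with batch size $\lceil A\delta n^{k/2-1}\rceil$. If $k$ is even, apply $U_1$ a total of $T_1=\lceil\log_2(\rho_0\sqrt\delta)\rceil$ times, each with batch size $\lceil AT_1\delta n^{k/2-1}\rceil$.

*Second step.* Let $\rho_t=\min\{2^t\rho_0,1/2\}$, and let $T_2$ be the first index with $\rho_{T_2}=1/2$.

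1. For $t=0,\dots,T_2-1$, apply $U_{k-1}$ with batch size $\ell_t=\lceil A2^t\delta\rho_t^{-2(k-2)}\rceil$.
2. Apply $U_{k-1}$ once more, with batch size $\lceil A\delta/\epsilon^2\rceil$.

*Output.* Take $\lceil8\log(100R)\rceil$ fresh groups of $\lceil A/\epsilon^2\rceil$ samples. Score each candidate $v$ by the median over groups of the group average of $\psi(y)h_k(a^Tv)$. Return a candidate $\hat x$ with the highest score.

## 4 Theoretical Results

Our first theorem gives the guarantee for Algorithm 1. The theorems and the corollary are proved in the supplementary material.

**Theorem 1.** *Let $k\ge3$, assume (6), and let $A$ be a large enough constant. For every closed convex cone with $\delta(\mathcal K)\le\delta$ and every $x\in\mathcal K\cap\mathcal S^{n-1}$, Algorithm 1 returns $\hat x$ with $|x^T\hat x|\ge1-\epsilon$ with probability at least $0.9$. The number of samples is*

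$$m=O\Big(\delta\Big(\frac\delta s\Big)^{k-2}+\frac\delta{\epsilon^2}\Big)\ \text{ under (a)},\qquad m=O\Big(\delta n^{k/2-1}\log^2\delta+\frac\delta{\epsilon^2}\Big)\ \text{ under (b)}.\tag{9}$$

*The algorithm makes $O(e^{11s}\log\delta)$ projections and $O(e^{11s}mn)$ other operations.*

With $s=1$ and the better of the two options, we obtain a polynomial-time method with sample complexity $\tilde O(\delta\min\{\delta,\sqrt n\}^{k-2})$. At $\delta=n$, this recovers the exponent $k/2$ of [4, 6].

**Remark 2.** No warm start is needed because projecting onto a convex cone never decreases the inner product with a member of the cone. A projected Gaussian vector therefore has correlation at least $\delta^{-1/2}$ with $x$, with constant probability. Doubling a correlation $\rho$ then costs about $\delta\rho^{-2(k-2)}$ samples. For $k=2$ this cost does not depend on $\rho$, whereas for $k\ge3$ the first doubling dominates.

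Without a prior, smoothing makes the first doubling much cheaper [6]. The next theorem shows that no method can do this for general cones in high dimension.

**Theorem 2.** *Let $f$ be any link with generative exponent at least $k\ge3$. There are constants $c,C>0$, depending only on $k$, with the following property. Suppose that $36\le\delta\le n$, $Q\ge2$, $\log Q\le c\delta/\log\delta$, and*

$$1\le m\le c\min\left\{\frac n{\log^2\delta},\ \frac\delta{\log\delta}\Big(\frac\delta{\log Q\cdot\log\delta}\Big)^{k-2}\right\}.\tag{10}$$

*Then, for every algorithm with $Q$ projections, there are a closed convex cone $\mathcal K$ with $\delta(\mathcal K)\le\delta$ and a signal $x\in\mathcal K\cap\mathcal S^{n-1}$ such that, with probability at least $0.9$,*

$$|x^T\hat x|\le C\sqrt{\frac{\log Q\cdot\log\delta}\delta}\le\frac12.\tag{11}$$

The two theorems together determine the sample complexity.

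**Corollary 1.** *Fix a link with generative exponent $k\ge3$. For all sufficiently large $\delta$, all $n\ge\delta$, and all $Q\in[\delta,e^\delta]$,*

$$\frac{c}{\log^{k-1}\delta}\ \le\ \frac{m^*(n,\delta,Q)}{\min\{n,\ \delta(\delta/\log Q)^{k-2}\}}\ \le\ C.\tag{12}$$

**Remark 3.** Let $n\ge\delta^{k-1}$ and $Q\ge n$ both be polynomial in $\delta$. Then $m^*=\tilde\Theta(\delta^{k-1})$, and this rate is attained in polynomial time. By comparison, $\tilde O(\delta^{k/2})$ samples suffice for a subspace, and $O(\delta)$ samples suffice for any cone if $Q=e^\delta$.

**Remark 4.** The hard cone is a narrow circular cone together with one hidden ray, which has inner product $\eta$ with the axis. Projections reveal nothing until the algorithm finds a vector with correlation about $\eta\sqrt{\delta/n}$ with the hidden direction. We show that the samples provide a correlation of only about $\eta^{k-1}\sqrt{m/n}$, and that $Q$ guesses add about $\sqrt{(\log Q)/n}$. Taking $\eta^2\approx(\log Q)/\delta$ leads to (10).

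**Remark 5.** No analogue of Theorem 1 holds for general convex sets of small Gaussian width. For $u$ uniform on $\mathcal S^{n-1}$, take the convex hull of $u$ and the centered ball of radius $\tau=C\sqrt{\log Q\cdot(\log n)/n}$. Its width is $O(\sqrt{\log Q\cdot\log n})$. Its projection agrees with that of the ball at every $z$ with $u^Tz\le\tau\|z\|$. Lemma 9 with $\gamma=0$ then shows that, for every $k\ge2$ and whenever $\tau\le1/2$, finding $u$ takes $\Omega(n/\log^2n)$ samples.

## 5 Conclusion and Future Work

We have characterized, up to logarithmic factors, the tradeoff between samples and projections for SIMs with convex cone priors. For generative exponent $k\ge3$ and high ambient dimension, the optimal exponent for polynomially many projections is $k-1$.

Two questions remain open. First, with unlimited computation $O(n)$ samples always suffice. Theorem 2 therefore cannot decide whether our polynomial-time rate is optimal when $n\ll\delta^{k-1}$. Second, the lower bound concerns the worst cone under oracle access. It would be useful to identify explicit families of cones for which the exponent $k/2$ is attainable.

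---

# Supplementary Material

## A Auxiliary Results

### A.1 General Auxiliary Results

The first lemma is Moreau's standard characterization of projections onto cones.

**Lemma 1.** *Let $\mathcal K$ be a closed convex cone. Then $p=\mathcal P_{\mathcal K}(z)$ if and only if $p\in\mathcal K$, $(z-p)^Tp=0$, and $(z-p)^Tv\le0$ for all $v\in\mathcal K$. Consequently,*

$$v^T\mathcal P_{\mathcal K}(z)\ge v^Tz\ \text{ for all }v\in\mathcal K,\qquad\|\mathcal P_{\mathcal K}(z)\|=\max_{v\in\mathcal K,\ \|v\|\le1}v^Tz.\tag{13}$$

In particular, $z\mapsto\|\mathcal P_{\mathcal K}(z)\|$ is convex, subadditive and positively homogeneous. By Jensen's inequality, a standard Gaussian vector $g_\perp$ on any subspace satisfies

$$\mathbb E\|\mathcal P_{\mathcal K}(g_\perp)\|^2\le\delta(\mathcal K).\tag{14}$$

We also use the following standard facts.

- **(F1)** If $t,g$ are jointly standard normal with correlation $\eta$, then $\mathbb E[h_j(g)\mid t]=\eta^jh_j(t)$. For $|\eta|<1$, their density relative to an independent pair is $\sum_{j\ge0}\eta^jh_j(t)h_j(g)$ (Mehler's formula). Also, $h_j'=\sqrt j\,h_{j-1}$.
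- **(F2)** Let $u$ be uniform on $\mathcal S^{N-1}$. Its first $m<N$ coordinates have density proportional to $(1-\|v\|^2)^{(N-m-2)/2}$ on the unit ball. For $m=1$, the normalizing constant is at most $\sqrt N$. Moreover, $\|r^Tu\|_{\psi_2}\le C\|r\|/\sqrt N$ for every fixed $r$ [21].
- **(F3)** For $m\le N$, the singular values of an $m\times N$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [21].
- **(F4)** Under a density $e^{-V}$ with $\nabla^2V\succeq I/2$, we have $\mathrm{Var}(F)\le2\,\mathbb E\|\nabla F\|^2$ [23].
- **(F5)** Under a product measure, $\mathrm{Var}(F)\le\sum_i\mathbb E(F-F_i')_+^2$, where $F_i'$ is the value of $F$ after coordinate $i$ is resampled (the Efron–Stein inequality [22]).

The next lemma uses the Gaussian decomposition of Bauerschmidt and Bodineau [19]. We include a proof because we need arbitrary single-coordinate measures.

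**Lemma 2.** *Let $\omega$ be a nonzero finite product measure on $[-H,H]^m$, and let $0\preceq J\preceq I/(2H^2)$. Let $\zeta$ have law proportional to $e^{\zeta^TJ\zeta/2}\omega(d\zeta)$. Then, for every $v\in\mathbb R^m$ and every smooth convex $F$,*

$$\mathbb E\,e^{v^T(\zeta-\mathbb E\zeta)}\le e^{H^2\|v\|^2},\qquad\mathrm{Var}(F)\le8H^2\,\mathbb E\|\nabla F\|^2.$$

*Proof.* Let $\phi=J^{1/2}\zeta+g$, where $g$ is an independent standard Gaussian vector. The joint law of $(\zeta,\phi)$ is proportional to $\exp(-\|\phi\|^2/2+\phi^TJ^{1/2}\zeta)\,\omega(d\zeta)\,d\phi$. Given $\phi$, the coordinates of $\zeta$ are therefore independent, and $\mathrm{Cov}(\zeta\mid\phi)\preceq H^2I$. The negative log-density of $\phi$ has Hessian

$$I-J^{1/2}\,\mathrm{Cov}(\zeta\mid\phi)\,J^{1/2}\succeq I/2.$$

For any $F$ that is bounded on the cube, $\nabla_\phi\mathbb E[F\mid\phi]=J^{1/2}\mathrm{Cov}(\zeta,F\mid\phi)$. By Cauchy–Schwarz, its squared norm is at most $\mathrm{Var}(F\mid\phi)/2$. Then (F4) and the law of total variance give

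$$\mathrm{Var}(F)\le2\,\mathbb E\,\mathrm{Var}(F\mid\phi).\tag{15}$$

For convex $F$ we have $(F-F_i')_+\le2H|\partial_iF|$, so (15) and (F5) prove the second claim.

For linear $F$, (15) gives $\mathrm{Cov}(\zeta)\preceq2H^2I$. This remains true after any exponential tilt, because a tilt can be absorbed into $\omega$. The log-moment generating function thus has Hessian at most $2H^2I$ everywhere, which proves the first claim. ∎

### A.2 Auxiliary Results for Our Setup

**Lemma 3.** *The vectors in (7) are independent and standard Gaussian. Their components orthogonal to $x$ are independent of $(y,x^Ta^{(1)},\dots,x^Ta^{(k)})$. Moreover,*

$$\mathbb E\big[\psi(y)\,a^{(1)}\otimes\cdots\otimes a^{(k)}\big]=\nu_0\,x^{\otimes k},\qquad\nu_0:=\nu\sqrt{k!/k^k}.$$

*Proof.* The first claim follows by computing covariances. Let $t_l=x^Ta^{(l)}$. The label depends only on $t=x^Ta=k^{-1/2}\sum_lt_l$ and on the randomness of $f$, which gives the second claim. Hence the expectation equals $\mathbb E[\psi(y)t_1\cdots t_k]\,x^{\otimes k}$.

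For $\lambda\in\mathbb R^k$, put $\bar\lambda=k^{-1/2}\sum_l\lambda_l$. Then

$$\mathbb E\big[e^{\sum_l\lambda_lt_l-\|\lambda\|^2/2}\mid t\big]=e^{\bar\lambda t-\bar\lambda^2/2}=\sum_{j\ge0}\frac{\bar\lambda^jh_j(t)}{\sqrt{j!}}.$$

Comparing the coefficients of $\lambda_1\cdots\lambda_k$ gives $\mathbb E[t_1\cdots t_k\mid t]=\sqrt{k!/k^k}\,h_k(t)$. Now apply (6). ∎

## B Proof of Theorem 1 (Guarantees for Algorithm 1)

### B.1 Useful Lemmas for Theorem 1

**Lemma 4.** *Let $1\le s\le\delta/4$ and $g\sim\mathcal N(0,I_n)$. Then $x^T\bar{\mathcal P}_{\mathcal K}(g)\ge\sqrt{s/\delta}$ with probability at least $e^{-11s}$.*

*Proof.* Write $g=tx+g_\perp$. The events $t\ge4\sqrt s$ and $\|\mathcal P_{\mathcal K}(g_\perp)\|\le2\sqrt\delta$ are independent. By the usual lower bound on the Gaussian tail, (14) and Markov's inequality, both occur with probability at least

$$\frac34\cdot\frac{4\sqrt s}{1+16s}\cdot\frac{e^{-8s}}{\sqrt{2\pi}}\ge e^{-11s}.$$

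On these events, (13) gives

$$x^T\bar{\mathcal P}_{\mathcal K}(g)\ge\frac t{t+2\sqrt\delta}\ge\frac{4\sqrt s}{4\sqrt s+2\sqrt\delta}\ge\sqrt{s/\delta}.\qquad∎$$

**Lemma 5.** *Fix a unit vector $v$, and compute $v^+=U_j(v)$ from a fresh batch of size $\ell$. Suppose that*

$$\theta:=\nu_0\sqrt\ell\,(x^Tv)^j\,n^{-(k-1-j)/4}>0,$$

*where $(x^Tv)^0=1$. Then, for all $\rho\in[\delta^{-1/2},1/2]$ and $\epsilon\in(0,1)$,*

$$\mathbb P(x^Tv^+<\rho)\le\frac{C\rho^2\delta}{\theta^2},\qquad\mathbb P(x^Tv^+<1-\epsilon)\le\frac{C\delta}{\epsilon^2\theta^2}.\tag{16}$$

*Proof.* Let $z=\ell^{-1/2}\sum_i\tilde y_ia_i^{(1)}$. Contracting the tensor in Lemma 3 gives $\mathbb Ez=\theta x$. By the independence statement in that lemma, we may write

$$z=(\theta+\xi)x+\sigma g_\perp,\qquad\sigma^2=\frac1\ell\sum_i\tilde y_i^2,$$

where $\xi$ is centered and $g_\perp$ is standard Gaussian on $x^\perp$, independent of $(\xi,\sigma)$.

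The factors in (8) other than $\psi(y_i)$ are independent of each other and of $a_i^{(1)}$, and each has fourth moment at most $9$. Since $\mathbb E\psi(y)^4\le1$, Cauchy–Schwarz gives $\mathbb E\sigma^2\le C$ and $\mathbb E\xi^2\le C$. By (14) and Markov's inequality, for any $\Lambda>0$ the bounds

$$|\xi|\le\Lambda,\qquad|\xi|+\sigma\|\mathcal P_{\mathcal K}(g_\perp)\|\le\Lambda\sqrt\delta$$

both hold with probability at least $1-C/\Lambda^2$. If they hold and $\Lambda<\theta$, then (13) gives

$$x^Tv^+\ge\frac{\theta-\Lambda}{\theta+\Lambda\sqrt\delta}.$$

For $\Lambda=\theta/(4\rho\sqrt\delta)\le\theta/4$, the right side is at least $3\rho/(4\rho+1)\ge\rho$. For $\Lambda=\epsilon\theta/(2\sqrt\delta)$, it is at least $1-\epsilon$. ∎

### B.2 Proof of Theorem 1

By Lemma 4, with probability at least $1-e^{-5}$ some initial candidate has correlation at least $\sqrt{s/\delta}$ with $x$. We follow the first such candidate. Its index does not depend on the samples, so Lemma 5 applies to each of its updates, conditionally on the earlier batches.

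*The first step.* Under (a), the correlation is already at least $\rho_0$.

Under (b), we have $\delta^{-1/2}\le\rho_0\le1/2$. If $k$ is odd, the update $U_0$ has $\theta^2\ge\nu_0^2A\delta\rho_0^2$. By (16), it reaches correlation $\rho_0$ except with probability $C/A$.

If $k$ is even, suppose that the current correlation is at least $\rho\ge\delta^{-1/2}$. The update $U_1$ has $\theta^2\ge\nu_0^2AT_1\delta\rho^2$, so it reaches $\min\{2\rho,\rho_0\}$ except with probability $C/(AT_1)$. After $T_1$ updates, the correlation is at least $\rho_0$ except with probability $C/A$.

*The second step.* Suppose that the correlation is at least $\rho_t$ before update $t$. Then

$$\theta^2\ge\nu_0^2\,\ell_t\,\rho_t^{2k-2}\ge\nu_0^2A2^t\delta\rho_t^2.$$

Since $\rho_{t+1}\le2\rho_t$, the update reaches $\rho_{t+1}$ except with probability $C2^{-t}/A$. These probabilities sum to at most $2C/A$.

The last update has $\theta^2\ge\nu_0^24^{1-k}A\delta/\epsilon^2$. Except with probability $C/A$, it produces $v$ with $x^Tv\ge1-\epsilon/(2k)$, and hence $(x^Tv)^k\ge1-\epsilon/2$.

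*The output.* For any fixed unit vector $v$, the variable $\psi(y)h_k(a^Tv)$ has mean $\nu(x^Tv)^k$ by (F1), and variance at most $C$. For large $A$, each group average is within $\nu\epsilon/4$ of this mean with probability at least $3/4$. By Hoeffding's inequality and a union bound, all $R$ scores have this accuracy with probability at least $0.99$. In that case $(x^T\hat x)^k\ge1-\epsilon$, so $|x^T\hat x|\ge1-\epsilon$.

The total failure probability is at most $e^{-5}+0.01+C/A$, which is below $0.1$ for large $A$.

*Resources.* Since $k\ge3$,

$$\sum_{t<T_2}\ell_t\le T_2+A\delta\rho_0^{-2(k-2)}\sum_{t\ge0}2^t4^{-t(k-2)}\le T_2+2A\delta\rho_0^{-2(k-2)}.$$

The last update and the scores use $O(\delta/\epsilon^2)$ samples, because $\log R=O(s)$ and $s\le\delta$. The first step of option (b) uses $O(\delta n^{k/2-1}\log^2\delta)$ samples. Substituting the two values of $\rho_0$ proves (9). Each candidate requires $O(\log\delta)$ projections and $O(n)$ operations per sample. ∎

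## C Proof of Theorem 2 (The Lower Bound)

### C.1 Useful Lemmas for Theorem 2

We begin with the hard cones. Let $\alpha\in(0,1]$, $\eta\in(0,1/4]$ and $\bar\eta=\sqrt{1-\eta^2}$. For $u\in\mathcal S^{N-1}$, define in $\mathbb R\times\mathbb R^N$

$$\mathcal K_0=\{(t,v):\|v\|\le\alpha t\},\qquad x_u=(\eta,\bar\eta u),\qquad\mathcal K_u=\mathcal K_0+\{\beta x_u:\beta\ge0\}.\tag{17}$$

**Lemma 6.** *The set $\mathcal K_u$ is a closed convex cone, and $\sqrt{\delta(\mathcal K_u)}\le3+\alpha\sqrt N$. Moreover, write $z-\mathcal P_{\mathcal K_0}(z)=(r_0,r)$. If $u^Tr\le\alpha\eta\|r\|$, then $\mathcal P_{\mathcal K_u}(z)=\mathcal P_{\mathcal K_0}(z)$.*

*Proof.* The cone is generated by a compact convex set on which the first coordinate is at least $\eta$, so it is closed.

Consider a point $(t,v)+\beta x_u$ of $\mathcal K_u$ with norm at most $1$. Its first coordinate gives $t\le1$, so $\|v\|\le\alpha$. Its other coordinates give $\beta\bar\eta\le1+\alpha\le2$. Its inner product with a Gaussian vector $(g_0,g)$ is therefore at most $|g_0|+\alpha\|g\|+2|u^Tg|$. The bound on $\delta(\mathcal K_u)$ follows from (13) and the triangle inequality in $L^2$.

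For the last claim, Lemma 1 applied to $\mathcal K_0$ gives $r_0\le-\alpha\|r\|$. Hence

$$(r_0,r)^Tx_u\le-\alpha\eta\|r\|+\bar\eta\,u^Tr\le0.$$

Thus $\mathcal P_{\mathcal K_0}(z)$ also satisfies the conditions of Lemma 1 for $\mathcal K_u$. ∎

When $x=x_u$, the coordinate of $a$ along the axis of $\mathcal K_0$ acts as a second label. The next lemma bounds the first-order information in the two labels together. It is the only place where the generative exponent enters.

**Lemma 7.** *Let $g,\zeta$ be independent standard normal variables, let $t=\eta g+\bar\eta\zeta$, and let $y=f(t)$, where $f$ has generative exponent at least $k$. Then*

$$\mathbb E\big[(\mathbb E[\zeta\mid g,y])^2\big]\le C\eta^{2k-2}.$$

*Proof.* Let $\mathbb P_\otimes$ be the law under which $g$ is independent of the pair $(t,y)$, with the same marginals. By (F1), the true law has density

$$M(t,g)=\frac1{\bar\eta}\exp\Big(\frac{t^2}2-\frac{(t-\eta g)^2}{2\bar\eta^2}\Big)=\sum_{j\ge0}\eta^jh_j(t)h_j(g)$$

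relative to $\mathbb P_\otimes$. Since $\zeta=(t-\eta g)/\bar\eta$,

$$\zeta M=\frac{\bar\eta}\eta\,\partial_gM=\bar\eta\sum_{j\ge1}\sqrt j\,\eta^{j-1}h_j(t)h_{j-1}(g).$$

Both series converge in $L^2(\mathbb P_\otimes)$. Set $D_0=\mathbb E_\otimes[M\mid g,y]$ and $D_1=\mathbb E_\otimes[\zeta M\mid g,y]$. Then $D_0$ is the density of $(g,y)$, and $\mathbb E[\zeta\mid g,y]=D_1/D_0$.

The variable $\mathbb E[h_j(t)\mid y]$ vanishes for $1\le j<k$, and its second moment is at most $1$ for every $j$. Orthogonality in $g$ gives

$$\mathbb E_\otimes(D_0-1)^2\le C\eta^{2k},\qquad\mathbb E_\otimes D_1^2\le C\eta^{2k-2}.$$

Let $\mathcal E=\{D_0<1/2\}$. By Chebyshev's inequality, $\mathbb P(\mathcal E)\le\mathbb P_\otimes(\mathcal E)\le C\eta^{2k}$. Outside $\mathcal E$, the contribution to the desired expectation is at most $2\mathbb E_\otimes D_1^2$. On $\mathcal E$, Jensen's inequality bounds it by

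$$\mathbb E[\zeta^2\mathbf 1_{\mathcal E}]\le\eta^{-2}\mathbb P(\mathcal E)+\mathbb E[\zeta^2\mathbf 1\{|\zeta|>1/\eta\}]\le C\eta^{2k-2}+\eta^{2k-2}\,\mathbb E\zeta^{2k}.\qquad∎$$

The next two lemmas concern an arbitrary channel. Let $u$ be uniform on $\mathcal S^{N-1}$, and let $B$ be an independent $m\times N$ standard Gaussian matrix with rows $b_i^T$. Put $\zeta=Bu$. Each label $Y_i$, with values in a Euclidean space, is drawn independently from one fixed channel applied to $\zeta_i$. Define

$$\gamma^2=\mathbb E\big[(\mathbb E[\zeta_1\mid Y_1])^2\big],\qquad\mu=m\gamma^2,\qquad\hat u=\mathbb E[u\mid B,Y].$$

The constants in these two lemmas are absolute. We first bound the posterior mean by a second-moment argument of the kind used in [20].

**Lemma 8.** *If $N\ge8m+6$, then $\mathbb E\|\hat u\|\le C\sqrt{(\mu+1)(\log N)/N}$.*

*Proof.* *Smoothing.* For a noiseless channel, likelihood ratios need not exist. For $\sigma\in(0,1)$, let $B_\sigma=\sigma B+\sqrt{1-\sigma^2}B'$, where $B'$ is an independent copy of $B$. Let $\hat u_\sigma=\mathbb E[u\mid B_\sigma,Y]$. For every continuous $F$ with values in the unit ball,

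$$\mathbb E[u^TF(B,Y)]=\lim_{\sigma\to1}\mathbb E[u^TF(B_\sigma,Y)]\le\sup_\sigma\mathbb E\|\hat u_\sigma\|.$$

The supremum of the left side over such $F$ is $\mathbb E\|\hat u\|$, since continuous functions are dense in $L^1$. It therefore suffices to bound $\mathbb E\|\hat u_\sigma\|$ uniformly in $\sigma$.

*The overlap kernel.* Let $\mathbb P_0$ be the law under which the matrix and the labels are independent. Put $d_j(Y_i)=\mathbb E[h_j(\zeta_i)\mid Y_i]$. By (F1), given $u$, the density of $(B_\sigma,Y)$ relative to $\mathbb P_0$ is

$$L_u(B,Y)=\prod_{i=1}^m\sum_{j\ge0}\sigma^jd_j(Y_i)h_j(b_i^Tu).$$

For an independent copy $u'$ of $u$ and $q=u^Tu'$, this gives

$$\mathbb E_0[L_uL_{u'}]=\Phi(q)^m,\qquad\Phi(q)=\sum_{j\ge0}\sigma^{2j}\,\mathbb E[d_j^2]\,q^j.$$

The coefficients of $\Phi$ lie in $[0,1]$. The constant coefficient is $1$, and the linear one is at most $\gamma^2$. Hence, for $0\le q<1$,

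$$|\Phi(-q)|\le\Phi(q)\le1+\gamma^2q+\frac{2q^2}{1-q^2}\le\bar\Phi(q):=\frac{e^{\gamma^2q}}{(1-q^2)^2}.$$

Summing the odd terms gives $\Phi(q)-\Phi(-q)\le2(\gamma^2q+q^3)\bar\Phi(q)$. Therefore

$$\Phi(q)^m-\Phi(-q)^m\le2m(\gamma^2q+q^3)\bar\Phi(q)^m.\tag{18}$$

Let $p_N$ be the density of $q$, which is symmetric. By (F2) and $N\ge8m+6$,

$$\bar\Phi(q)^mp_N(q)\le\sqrt N\,e^{\mu q-Nq^2/4},\qquad0\le q<1.\tag{19}$$

*The case $\mu\le\sqrt N$.* We have $\mathbb E\|\hat u_\sigma\|=\mathbb E_0\|\mathbb E_u[uL_u]\|$. By Cauchy–Schwarz, (18) and (19),

$$(\mathbb E\|\hat u_\sigma\|)^2\le\mathbb E[q\,\Phi(q)^m]\le2m\sqrt N\int_0^\infty(\gamma^2q^2+q^4)e^{\sqrt Nq-Nq^2/4}\,dq\le C\Big(\frac\mu N+\frac m{N^2}\Big).$$

*The case $\mu>\sqrt N$.* Put $\kappa=8\mu\sqrt{\log N}/N$. Let $W$ be the conditional probability that two independent draws from the posterior have inner product above $\kappa$. Their mean inner product is $\|\hat u_\sigma\|^2$, so $\|\hat u_\sigma\|\le\sqrt\kappa+\sqrt W$. With $Z=\mathbb E_uL_u$, (19) gives

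$$(\mathbb E\sqrt W)^2=(\mathbb E_0[Z\sqrt W])^2\le\mathbb E_0[Z^2W]=\mathbb E[\Phi(q)^m\mathbf 1\{q>\kappa\}]\le\sqrt Ne^{-N\kappa^2/8}\le N^{-7}.$$

Here we used $\mu q\le Nq^2/8$ for $q\ge\kappa$. The claimed bound follows in both cases. ∎

We now show that the posterior concentrates around its mean in every direction, so that a list of guesses does little better than a single guess.

**Lemma 9.** *Suppose that $N\ge3$ and $1\le m\le cN/\log^2N$, for a small enough $c$. Let $r_1,\dots,r_Q$, with $Q\ge2$, be vectors of norm at most $1$ that are computed from $(B,Y)$ and independent randomness. With probability at least $0.9$,*

$$\max_{j\le Q}u^Tr_j\le C\sqrt{\frac{(m\gamma^2+\log Q)\log N}N}.$$

*Proof.* A small $c$ forces $N$ to be large. Put $H^2=8\log N$ and $\mathcal G=\{\max_i|\zeta_i|\le H\}$, so that $\mathbb P(\mathcal G^c)\le2mN^{-4}$. By (F3), Lemma 8 and Markov's inequality, with probability at least $0.95$ the data satisfy all of the following:

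1. Every singular value of $B$ is within $5\sqrt m$ of $\sqrt N$.
2. $\mathbb P(\mathcal G^c\mid B,Y)\le1/N$.
3. $\|\hat u\|\le C\sqrt{(\mu+1)(\log N)/N}$.

Fix such data and the independent randomness, so that the $r_j$ are fixed. Let $\pi$ be the posterior conditioned on $\mathcal G$. Then $\|\mathbb E_\pi u-\hat u\|\le2/N$.

*The form of the posterior.* Let $\Gamma=(BB^T)^{-1}$ and $w(\zeta)=\zeta^T\Gamma\zeta$. Property 1 gives

$$\|\Gamma\|\le\frac2N,\qquad0\preceq\|\Gamma\|I-\Gamma\preceq\frac CN\sqrt{\frac mN}\,I.\tag{20}$$

On $\mathcal G$ we therefore have $0\le w\le2mH^2/N\le1/2$. We can write

$$u=B^T\Gamma\zeta+\sqrt{1-w}\;u_\perp,\tag{21}$$

where, given $B$, the vector $u_\perp$ is uniform on the unit sphere of $\ker B$ and independent of $(\zeta,Y)$.

By (F2), the density of $\zeta$ given $B$ is proportional to $(1-w)^p$, where $p=(N-m-2)/2$. Let $P_{Y_i}$ be the law of a standard normal channel input, conditioned on the output $Y_i$. Bayes' rule gives

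$$\pi(d\zeta)\propto(1-w)^p\,\omega(d\zeta),\qquad\omega(d\zeta)=\prod_{i=1}^m\mathbf 1\{|\zeta_i|\le H\}\,e^{\zeta_i^2/2}\,P_{Y_i}(d\zeta_i).$$

*Comparison with a quadratic interaction.* For $\theta\in[p,2p]$, let $\pi_\theta\propto e^{-\theta w}\omega$. We have

$$-\theta w=\tfrac12\zeta^TJ\zeta-\theta\|\Gamma\|\,\|\zeta\|^2,\qquad J=2\theta(\|\Gamma\|I-\Gamma).$$

The last term can be absorbed into the product measure. By (20), $J\succeq0$ and $\|J\|\le C\sqrt{m/N}\le1/(2H^2)$ for small $c$. Thus Lemma 2 applies to $\pi_\theta$. The function $w$ is convex, and $\|\nabla w\|^2\le16mH^2/N^2$ on $\mathcal G$. Hence

$$\mathrm{Var}_{\pi_\theta}(w)\le128\,mH^4/N^2.\tag{22}$$

The map $w_0\mapsto\mathbb E_{\pi_{p/(1-w_0)}}[w]$ is continuous from $[0,1/2]$ to itself. Choose a fixed point $w_0$, set $\theta=p/(1-w_0)$, and define

$$\Delta=p\log\frac{1-w}{1-w_0}+\theta(w-w_0).$$

Taylor's theorem gives $-2p(w-w_0)^2\le\Delta\le0$. By Jensen's inequality and (22), for small $c$,

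$$\frac{d\pi}{d\pi_\theta}=\frac{e^\Delta}{\mathbb E_{\pi_\theta}e^\Delta}\le\exp\big(2p\,\mathrm{Var}_{\pi_\theta}(w)\big)\le\exp(128\,mH^4/N)\le2.\tag{23}$$

*Concentration.* Fix $r$ with $\|r\|\le1$, and put $v=\Gamma Br$. Then $\|v\|^2\le\|\Gamma\|\le2/N$. By Lemma 2 and (23), the variable $v^T(\zeta-\mathbb E_{\pi_\theta}\zeta)$ has sub-Gaussian norm at most $CH/\sqrt N$ under $\pi$. By (F2), the variable $\sqrt{1-w}\,r^Tu_\perp$ has sub-Gaussian norm at most $C/\sqrt{N-m}$. Centering at most doubles this norm, so (21) gives

$$\|r^T(u-\mathbb E_\pi u)\|_{\psi_2}\le CH/\sqrt N\quad\text{under }\pi.$$

By a union bound, with $\pi$-probability at least $0.99$,

$$\max_{j\le Q}u^Tr_j\le\|\hat u\|+\frac2N+CH\sqrt{\frac{\log Q}N}.$$

Properties 2 and 3 now give the claim, with total failure probability at most $0.05+1/N+0.01\le0.1$. ∎

### C.2 Proof of Theorem 2

*The instance.* Set

$$N=\min\{n-1,\lceil\delta^k\rceil\},\qquad\alpha=\frac12\sqrt{\frac\delta N},\qquad\eta=2C_1\sqrt{\frac{\log Q\cdot\log\delta}\delta}.$$

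Here $C_1$ is a large constant depending only on $k$, and the constant $c$ of the theorem is chosen after $C_1$. We have $\alpha\le1$, $\eta\le1/4$ and $\log N\le(k+1)\log\delta$.

Place the cones (17) in the first $N+1$ coordinates of $\mathbb R^n$. Projections onto them ignore the remaining coordinates. Draw $u$ uniformly from $\mathcal S^{N-1}$, and take $\mathcal K=\mathcal K_u$ and $x=x_u$. By Lemma 6 and $\delta\ge36$,

$$\sqrt{\delta(\mathcal K_u)}\le3+\sqrt\delta/2\le\sqrt\delta.$$

Write the first $N+1$ coordinates of $a_i$ as $(g_i,b_i)$. The other coordinates are independent randomness. The samples then follow the model of Lemma 9, with $\zeta_i=b_i^Tu$ and $Y_i=(g_i,y_i)$.

Lemma 7 and the second bound in (10) give

$$m\gamma^2\le Cm\eta^{2k-2}\le\log Q.$$

The condition of Lemma 9 on $m$ also holds. It follows from the first bound in (10) if $N=n-1$, and from the second bound if $N=\lceil\delta^k\rceil$.

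*A reference run.* Run the algorithm on these samples, but answer every query with $\mathcal P_{\mathcal K_0}$. For each query, take the vector $r$ of Lemma 6 and record $r/\|r\|$, or zero if $r=0$. Also record $\pm\hat v$, where $(\hat t,\hat v)$ are the first $N+1$ coordinates of the output.

The cone $\mathcal K_0$ does not depend on $u$. The recorded list, which has at most $Q+2$ vectors, is therefore computed from $(B,Y)$ and independent randomness. For $C_1$ large enough, Lemma 9 shows that with probability at least $0.9$, every recorded vector has inner product with $u$ at most

$$C_1\sqrt{\frac{\log Q\cdot\log\delta}N}=\alpha\eta.$$

*The true run.* On this event, Lemma 6 shows that $\mathcal P_{\mathcal K_u}$ and $\mathcal P_{\mathcal K_0}$ agree at every query of the reference run. By induction on the queries, the true run with the same samples and randomness is identical to the reference run. Its output satisfies

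$$|x_u^T\hat x|\le\eta|\hat t|+|u^T\hat v|\le\eta+\alpha\eta\le2\eta\le\frac12.$$

This holds with probability at least $0.9$ on average over $u$, and hence for some fixed $u$. That proves (11). ∎

### C.3 Proof of Corollary 1

*Upper bound.* Apply Theorem 1 under option (a), with $\psi$ as in Remark 1, $\epsilon=0.1$ and $s=(\log Q)/22$. For large $\delta$ we have $1\le s\le\delta/4$, and the number of projections is $O(\sqrt Q\log\delta)\le Q$. This gives $m^*\le C\delta(\delta/\log Q)^{k-2}$.

We may also apply the theorem to the cone $\mathbb R^n$, with $n$ in place of $\delta$ and $s=n/4$. This makes no call to $\mathcal P_{\mathcal K}$, and it gives $m^*\le Cn$.

*Lower bound.* If $\log Q\le c\delta/\log\delta$, the claim follows from Theorem 2, since $k-1\ge2$.

Otherwise, $\delta(\delta/\log Q)^{k-2}\le C\delta\log^{k-2}\delta$, so it suffices to show that $m^*\ge c\delta$. Let $\mathcal K$ be a fixed subspace of dimension $d=\lfloor\delta\rfloor$, let $x$ be uniform on its unit sphere, and let $m\le d/10$.

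Reveal the component of $x$ in the span of $\mathcal P_{\mathcal K}(a_1),\dots,\mathcal P_{\mathcal K}(a_m)$. This component determines every $a_i^Tx$, and its expected squared norm is $m/d$. The remaining component has a uniform direction in a space of dimension $d-m$. Hence every estimator satisfies

$$\mathbb E(x^T\hat x)^2\le\frac md+\frac1{d-m}<\frac23\cdot0.9^2$$

for large $\delta$. It follows that $m^*>d/10$. ∎
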